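\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RIO}{\textbf{(RIOVSPT$_\infty$)}}
\newcommand{\PAR}{\textbf{(P-RIOVSPT$_\infty$)}}
\newcommand{\TWO}{\textbf{(2B-RIOVSPT$_\infty$)}}

\begin{document}
\title{The Parametric Restricted Inverse Optimal Value Problem on Shortest
Path under $l_\infty$ Norm:\\ Nearly Tight Bounds on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted inverse optimal value problem on shortest path under the
weighted $l_\infty$ norm on trees (RIOVSPT$_\infty$) was recently solved in
$O(n\log n)$ time by a search over one budget. We determine how far this
efficiency extends to sensitivity analysis, where a whole curve is wanted:
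the optimal value under linearly drifting weights, or the trade-off between
separate budgets for raising and lowering weights. Let
$\zeta(n):=2^{\sqrt{2\log_2 n}}$. We construct combs with $n$ nodes on which
both curves have $\Omega(n\zeta(n)/\sqrt{\log n})$ pieces. Hence neither curve
can be listed in $O(n\log^k n)$ time for any constant $k$. The construction is
optimal up to a factor $O(\log n)$: on every tree, both curves have
$O(n\zeta(n)\sqrt{\log n})$ pieces. If the initial instance is feasible, they
can be computed with $O(n\zeta(n)\log^{3.5}n)$ arithmetic operations. The upper
bounds fail on series-parallel networks with $m$ edges, where the optimal
value under drifting weights can have $\Omega(m^{\log_2 3})$ pieces.

\medskip\noindent\textbf{Keywords:} Inverse optimal value problem; Tree;
Weighted $l_\infty$ norm; Parametric optimization; Lower bound.
\end{abstract}

\section{Introduction}

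In the inverse shortest path problem \textbf{(ISP)}, a route is chosen first,
and the edge weights are then changed as little as possible to make it
shortest. Burton and Toint \cite{BT} measured the change by the $l_2$ norm.
Ahuja and Orlin \cite{AO} treated the $l_1$ and $l_\infty$ norms. In an inverse
optimal value problem one prescribes the value instead of the solution. Ahmed
and Guan \cite{AG} studied this for linear programs, and Cui and Hochbaum
\cite{CH} for shortest paths.

Zhang et al.\ \cite{Z23} imposed both requirements on a tree. Let $T=(V,E)$
have $n$ nodes, root $v_1$ and leaf set $Y=\{t_0,t_1,\ldots\}$, and let $P_k$
be the path from $v_1$ to $t_k$. Each edge has a weight $w(e)$, finite bounds
$l(e)\le w(e)\le u(e)$ and a unit cost $c(e)>0$. We write
$f(P):=\sum_{e\in P}f(e)$. For a given value $D$, the weighted $l_\infty$
version is
\[
\RIO\qquad
\begin{array}{rl}
\min & \max_{e\in E}c(e)\,|\tilde w(e)-w(e)|\\[1mm]
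\text{s.t.} & \tilde w(P_0)=D,\qquad
              \tilde w(P_k)\ge D,\quad t_k\in Y\setminus\{t_0\},\\[1mm]
 & l(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{array}
\]
The $l_1$ version was solved in $O(n^2)$ time in \cite{Z23}. Zhang, Wang, Li,
Jia, Guan and Pardalos \cite{Z26} solved \RIO{} in $O(n\log n)$ time. They
showed that a budget suffices exactly when $O(n)$ piecewise affine functions,
called margins, are nonnegative. They then searched the $O(n)$ budgets at
which an edge reaches a bound. Among their closing questions are variants of
the model and the extension to series-parallel graphs.

Their application is bandwidth pricing, with $P_0$ an emergency route. Prices
change over time, so let $w,l,u$ and $D$ be affine functions of a parameter
$\lambda\in[\lambda_0,\lambda_1]$, with $l\le w\le u$ throughout and $c$ fixed.
The \emph{parametric problem} is
\[
\PAR\qquad\text{find the optimal value $B^*(\lambda)$ for all
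$\lambda\in[\lambda_0,\lambda_1]$.}
\]
A provider may also tolerate price rises and price cuts differently. This
matters in the hard case of \cite{Z26}, where $P_0$ is shortened while the
other paths are lengthened. For fixed data, the \emph{two-budget problem} is
\[
\TWO\qquad
\begin{array}{l}
\text{find all $(B^+,B^-)\ge0$ for which some feasible $\tilde w$ satisfies}\\[1mm]
-B^-\le c(e)\bigl(\tilde w(e)-w(e)\bigr)\le B^+,\quad e\in E.
\end{array}
\]
Each answer is described by a convex polygonal \emph{curve}, namely the graph
of $B^*$ or the boundary of the set of budget pairs. Its maximal straight parts
are its \emph{pieces}. Solving \RIO{} gives one point of the curve. We ask
whether the whole curve can be obtained at a similar cost.

For parametric shortest paths, Gusfield \cite{Gus} and Carstensen \cite{Car}
showed that the worst-case number of pieces is $n^{\Theta(\log n)}$. Gajjar
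and Radhakrishnan \cite{GR} extended the lower bound to planar graphs. For
parametric minimum spanning trees, Eppstein \cite{Epp21} obtained
$\Omega(n\log n)$ pieces on graphs of treewidth two. In contrast, problems
built from sums and minima along a tree have $O(n)$ pieces. Carlson and
Eppstein \cite{CE} used this for subtrees, and Eppstein \cite{Epp18} for
series-parallel orders. The same argument covers the value function $V(M)$ of
\cite{Z26} (Remark~\ref{rem-line}). It does not cover our curves, which are
level curves of such a function of two variables. We know of no earlier bounds
for them beyond the immediate $\Omega(n)$ and $O(n^2)$.

In this paper we show that the answer is negative, and we determine by how
much. Logarithms are binary, and
\[
\zeta(n):=2^{\sqrt{2\log n}}.
\]
This function grows faster than every power of $\log n$ and slower than every
positive power of $n$. For both problems, the largest number of pieces on a
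tree with $n$ nodes is
\[
\Omega\Bigl(\frac{n\,\zeta(n)}{\sqrt{\log n}}\Bigr)
\qquad\text{and}\qquad
O\bigl(n\,\zeta(n)\sqrt{\log n}\bigr)
\]
(Theorems~\ref{thm-lower} and~\ref{thm-upper}). The lower bound holds on combs
with positive data in which only the weights of leaf edges drift. If the
initial instance is feasible, we compute either curve with
$O(n\zeta(n)\log^{3.5}n)$ arithmetic operations (Theorem~\ref{thm-alg}), which
is optimal up to a factor $O(\log^4 n)$. Solving one instance per piece, as in
the method of Eisner and Severance \cite{ES}, takes more than quadratic time on
our combs. On series-parallel networks with $m$ edges, $B^*$ can have
$\Omega(m^{\log 3})$ pieces, where $\log3>1.58$ (Theorem~\ref{thm-sp}). All our
lower bounds concern the whole curve. They do not bound the time needed for a
single instance.

Several tools have precedents. Folding an interval repeatedly is a familiar
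way to create many affine pieces \cite{Tel}. The order
$n2^{\Theta(\sqrt{\log n})}$ occurs for forbidden patterns in 0--1 matrices,
with an upper bound by Kor\'andi et al.\ \cite{KTTW} and a construction from
digit vectors by Pettie and Tardos \cite{PT}. Our upper bound sorts sets into
size classes, as in the analysis of path compression \cite{HU}. Our algorithm
adapts the kinetic tournament of Basch et al.\ \cite{BGH}.

Section~\ref{sec-def} reduces both problems to a common form.
Sections~\ref{sec-lower} and~\ref{sec-upper} prove the two bounds on trees,
and Section~\ref{sec-alg} gives the algorithm. Section~\ref{sec-sp} treats
series-parallel networks, and Section~\ref{sec-con} lists what remains open.

\section{The two curves on trees}

\subsection{Definitions and attainability}\label{sec-def}

We first recall the feasibility criterion, with its short proof.

\begin{lem}[\cite{Z23}, Theorem 2; \cite{Z26}, Theorem 1]\label{lem-fea}
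The problem \RIO{} is feasible if and only if $l(P_0)\le D\le u(P_k)$ and
$l(P_0\setminus P_k)\le u(P_k\setminus P_0)$ for all $t_k\in Y$.
\end{lem}
\begin{proof}
Necessity follows from $D=\tilde w(P_0)\le\tilde w(P_k)$. For sufficiency,
start with $l$ on $P_0$ and $u$ elsewhere. Raise the edges of $P_0$ to their
upper bounds one by one from the root, and stop as soon as $P_0$ has length
$D$. Fix $t_k$. If all edges of $P_k\cap P_0$ are at their upper bounds, then
$P_k$ has length $u(P_k)\ge D$. Otherwise no edge of $P_0\setminus P_k$ was
raised, and $P_k$ has length
$D-l(P_0\setminus P_k)+u(P_k\setminus P_0)\ge D$.
\end{proof}

As in \cite{Z26}, budgets only truncate the bounds. Put
\[
u_{B^+}(e):=\min\Bigl\{u(e),\,w(e)+\frac{B^+}{c(e)}\Bigr\},\qquad
l_{B^-}(e):=\max\Bigl\{l(e),\,w(e)-\frac{B^-}{c(e)}\Bigr\}.
\]
We call $(B^+,B^-)$ \emph{attainable} if some feasible solution respects these
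bounds. By Lemma~\ref{lem-fea}, this holds exactly when all the \emph{margins}
\begin{equation}\label{eq-margins}
g_0:=D-l_{B^-}(P_0),\qquad g_k^{(1)}:=u_{B^+}(P_k)-D,\qquad
g_k^{(2)}:=u_{B^+}(P_k\setminus P_0)-l_{B^-}(P_0\setminus P_k)
\end{equation}
are nonnegative. In \TWO{} we view them as functions of $z=(B^+,B^-)$. In
\PAR{} we set $B^+=B^-=B$ and view them as functions of $z=(\lambda,B)$. In
either case let $\mathcal A$ be the set of attainable points $z$.

Choose $\bar B$ larger than every $c(e)(u(e)-l(e))$, for all $\lambda$ in the
parametric case. No truncated bound changes once a budget exceeds these
numbers. It therefore suffices to study $\mathcal A$ inside the box
$\mathcal R:=[0,\bar B]^2$ or
$\mathcal R:=[\lambda_0,\lambda_1]\times[0,\bar B]$, respectively.

\begin{defn}
A \textbf{hinge tree} is a rooted tree in which each edge $e$ carries a
function $h_e=\min\{h_e^1,h_e^2\}$, where the \textbf{branches} $h_e^1,h_e^2$
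are affine functions on $\mathbb R^2$, possibly equal. Its \textbf{value}
$G(z)$ is the minimum, over all root--leaf paths, of the sum of $h_e(z)$ along
the path.
\end{defn}

\begin{lem}\label{lem-hinge}
For either problem, one can build in $O(n)$ time a hinge tree with $2n+4$
edges such that $\mathcal A\cap\mathcal R=\{z: G(z)\ge0\}$.
\end{lem}
\begin{proof}
Both $u_{B^+}(e)$ and $-l_{B^-}(e)$ are minima of two affine functions of $z$.
Root a copy of $T$ at $t_0$. Put $-l_{B^-}(e)$ on the edges of $P_0$ and
$u_{B^+}(e)$ on the others, and attach to $v_1$ a leaf edge carrying $D$. The
root--leaf sums are $g_0$ and the $g_k^{(2)}$ with $k\ne0$. Next attach to the
root an edge carrying $-D$. Below it hang a second copy of $T$, rooted at
$v_1$ and carrying $u_{B^+}$. This gives the $g_k^{(1)}$. Four more leaf edges
at the root carry the slacks of the inequalities that define $\mathcal R$.
\end{proof}

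\begin{remark}\label{rem-line}
The sum or minimum of two concave piecewise affine functions of one variable
has at most as many pieces as the two have together. So the value of a hinge
tree with $m$ edges has at most $2m$ pieces along any straight line. The
function $V(M)$ of \cite{Z26} equals $D-\min\{g_0,\min_{k\ne0}g_k^{(2)}\}$ on
a subtree, taken along the line $B^+=B^-$. Hence it has $O(n)$ pieces.
\end{remark}

\subsection{The lower bound}\label{sec-lower}

The construction has three steps. We first give a family of functions whose
minimizer changes often. We then make their coefficients monotone along the
family, so that consecutive functions differ by few edges on average. Finally
we realize them as the margins $g_k^{(2)}$ of a comb.

\subsubsection{A family of functions indexed by words}

Fix integers $d\ge2$ and $H_1\ge2$, and put $H_j:=2^j$ for $2\le j\le d$. Let
\[
Q:=\prod_{j=1}^dH_j,\qquad L_d:=1,\qquad L_{j-1}:=2H_jL_j\quad(1\le j\le d),
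\qquad I:=[0,2L_0].
\]
Thus $L_0=2^dQ$. A \emph{word} is a vector $\alpha=(\alpha_1,\ldots,\alpha_d)$
with $\alpha_j\in\{1,3,\ldots,2H_j-1\}$. There are $Q$ words. A \emph{sample}
is an integer $y\in I$ with $y\equiv1\pmod4$. There are $2^{d-1}Q$ samples.

For $0\le j\le d$, let $r_j(y)\in[0,L_j]$ be the distance from $y$ to
$2L_j\mathbb Z$. For $j\ge1$ we have $r_{j-1}(y)\equiv\pm y\pmod{2L_j}$.
Therefore
\begin{equation}\label{eq-fold}
\min_{a\in\{1,3,\ldots,2H_j-1\}}|r_{j-1}(y)-aL_j|=L_j-r_j(y).
\end{equation}
If $y$ is a sample, then $r_{j-1}(y)$ is odd and so is not a multiple of
$2L_j$. The minimizer in \eqref{eq-fold} is then unique, and we denote it by
$\alpha_j(y)$. This assigns a word $\alpha(y)$ to every sample.

\begin{lem}\label{lem-consec}
Consecutive samples have different words.
\end{lem}
\begin{proof}
Since $L_d=1$, we have $\alpha_d(y)=r_{d-1}(y)$. Equality
$r_{d-1}(y)=r_{d-1}(y+4)$ would require $2L_{d-1}=2^{d+2}$ to divide $4$ or
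$2y+4$. Neither number is a multiple of $8$.
\end{proof}

For $1\le j\le d$, let $X_j$ be the set of odd multiples of $L_{j-1}$ in $I$.
Then $|X_j|=\prod_{i<j}2H_i$. On $I$ define the convex function
\begin{equation}\label{eq-pi}
\pi_j(y):=y^2-r_{j-1}(y)^2=\max_{q\in2L_{j-1}\mathbb Z}(2qy-q^2)
=4L_{j-1}\sum_{p\in X_j}\bigl(y-\min\{y,p\}\bigr).
\end{equation}
For a word $\alpha$ and $0\le j\le d$, put $\mu_j:=\prod_{i>j}\alpha_i$ and
$\omega_j:=\mu_j/L_j$. Further, put
\begin{equation}\label{eq-sigma}
\sigma_j(\alpha):=\omega_j-\omega_{j-1}
=\frac{\mu_j}{L_j}\Bigl(1-\frac{\alpha_j}{2H_j}\Bigr)\quad(1\le j\le d),
\qquad
\kappa(\alpha):=\sum_{j=1}^d\mu_jL_j(\alpha_j^2-1).
\end{equation}
Note that $\sigma_j$ depends only on $\alpha_j,\ldots,\alpha_d$ and is
strictly decreasing in $\alpha_j$. Our functions are
\[
f_\alpha(y):=\kappa(\alpha)-2\mu_0(\alpha)\,y
-\sum_{j=1}^d\sigma_j(\alpha)\pi_j(y).
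\]

\begin{lem}\label{lem-words}
At every sample $y$, the word $\alpha(y)$ is the unique minimizer of
$f_\alpha(y)$.
\end{lem}
\begin{proof}
Set $r_{-1}(y):=y$, $\alpha_0:=1$ and $\mu_{-1}:=\mu_0$. Consider
\[
F_\alpha(y):=\sum_{j=0}^d\omega_j
\Bigl[(r_{j-1}-\alpha_jL_j)^2-(L_j-r_j)^2\Bigr].
\]
The term $j=0$ vanishes on $I$. By \eqref{eq-fold}, each other term is
nonnegative, and at a sample it vanishes exactly when $\alpha_j=\alpha_j(y)$.
So $\alpha(y)$ is the unique minimizer of $F_\alpha(y)$.

Since $\omega_jL_j=\mu_j$ and $\mu_j\alpha_j=\mu_{j-1}$, term $j$ equals
\[
\omega_j(r_{j-1}^2-r_j^2)-2\mu_{j-1}r_{j-1}+2\mu_jr_j+\mu_jL_j(\alpha_j^2-1).
\]
The linear parts telescope, and $\mu_d=\omega_d=1$. Hence
\[
F_\alpha(y)=\omega_0y^2+\sum_{j=1}^d\sigma_jr_{j-1}^2-r_d^2
-2\mu_0y+2r_d+\kappa(\alpha).
\]
Substitute $r_{j-1}^2=y^2-\pi_j$ and use $\omega_0+\sum_j\sigma_j=1$. This
gives $F_\alpha=f_\alpha+y^2-r_d^2+2r_d$. The difference does not depend on
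$\alpha$, so the two families have the same minimizers.
\end{proof}

\subsubsection{Making the coefficients monotone}

List the words as $\alpha^1,\ldots,\alpha^Q$, in the lexicographic order of
$(\alpha_d,\ldots,\alpha_1)$. For integers $R$ and $K$ to be chosen, define
\[
\beta_j(\alpha):=K-\sum_{i>j}\sigma_i(\alpha)R^i\qquad(0\le j\le d),
\]
\[
\psi_\alpha(y):=\frac1{\beta_0(\alpha)}
\Bigl(\sum_{j=1}^dR^{-j}\beta_j(\alpha)\pi_j(y)+2\mu_0(\alpha)y-\kappa(\alpha)\Bigr),
\qquad \psi:=\max_\alpha\psi_\alpha .
\]

\begin{lem}\label{lem-mono}
If first $R$ and then $K$ are chosen large enough, the following hold.

\emph{(1)} Every $\beta_j(\alpha)$ is positive. If $\alpha^{k-1}$ and
$\alpha^k$ agree in all positions greater than $j$, then
$\beta_j(\alpha^{k-1})=\beta_j(\alpha^k)$. Otherwise
$\beta_j(\alpha^{k-1})<\beta_j(\alpha^k)$.

\emph{(2)} The function $\psi$ has at least $2^{d-1}Q$ affine pieces on
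$[1,2L_0]$.
\end{lem}
\begin{proof}
(1) Let $i$ be the largest position at which the two words differ. Their
values $\sigma_{i+1},\ldots,\sigma_d$ agree, and
$\sigma_i(\alpha^{k-1})>\sigma_i(\alpha^k)$. So
$\beta_j(\alpha^k)-\beta_j(\alpha^{k-1})$ is zero for $j\ge i$. For $j<i$ it is
a polynomial in $R$ with positive leading coefficient, and it does not depend
on $K$. A large $K$ makes all $\beta_j$ positive.

(2) Put $\varphi:=\sum_jR^{-j}\pi_j$. Since
$\beta_j-\beta_0=\sum_{i\le j}\sigma_iR^i$, we have
\[
\psi_\alpha=\varphi-\frac{\tilde f_\alpha}{\beta_0(\alpha)},\qquad
\tilde f_\alpha(y):=\kappa(\alpha)-2\mu_0(\alpha)y
-\sum_{j=1}^d\Bigl(\sum_{i=1}^j\sigma_i(\alpha)R^{i-j}\Bigr)\pi_j(y).
\]
The function $\tilde f_\alpha$ does not depend on $K$, and it tends to
$f_\alpha$ as $R\to\infty$. There are finitely many words and samples. So for
large $R$, Lemma~\ref{lem-words} also holds for the $\tilde f_\alpha$. Fix such
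an $R$. As $K\to\infty$, we have $K(\psi_\alpha-\varphi)\to-\tilde f_\alpha$.
Thus for large $K$, the word $\alpha(y)$ is the unique maximizer of
$\psi_\alpha(y)$ at every sample $y$.

Suppose that $\psi$ is affine between consecutive samples $y<y'$. The function
$\psi_{\alpha(y)}$ is convex by (1), and it equals $\psi$ near $y$. Hence
$\psi_{\alpha(y)}(y')\ge\psi(y')$. Uniqueness gives $\alpha(y)=\alpha(y')$,
contrary to Lemma~\ref{lem-consec}. So $\psi$ has a breakpoint strictly
between any two consecutive samples.
\end{proof}

\subsubsection{Constructing the comb}

Write $b_k:=\beta_0(\alpha^k)$, $\kappa_k:=\kappa(\alpha^k)$ and
$\psi_k:=\psi_{\alpha^k}$. Use the convention $\beta_j(\alpha^0):=0$, so that
$0=b_0<b_1<\cdots<b_Q$. For a constant $\Gamma$, define $\Lambda_0:=0$ and
\[
\Lambda_k(y):=b_k\bigl(\Gamma y-\psi_k(y)\bigr)-\kappa_k
=\bigl(\Gamma b_k-2\mu_0(\alpha^k)\bigr)y
-\sum_{j=1}^dR^{-j}\beta_j(\alpha^k)\pi_j(y).
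\]
By \eqref{eq-pi}, for $y\in I$ we have
\begin{equation}\label{eq-diff}
\Lambda_k(y)-\Lambda_{k-1}(y)=\eta_k\min\{y,2L_0\}
+\sum_{j=1}^d\sum_{p\in X_j}\gamma_{k,j}\min\{y,p\}.
\end{equation}
Here
$\gamma_{k,j}:=4L_{j-1}R^{-j}(\beta_j(\alpha^k)-\beta_j(\alpha^{k-1}))\ge0$,
and $\eta_k$ is $\Gamma(b_k-b_{k-1})$ plus a number independent of $\Gamma$.
Fix an integer $\Gamma$ so large that every $\eta_k$ is positive. Then each
$\Lambda_k$ with $k\ge1$ is strictly increasing on $I$. Consequently
\[
\xi(y):=\psi(y)-\Gamma y+\Gamma'
\]
is strictly decreasing on $I$. We choose $\Gamma'$ so that $\xi(2L_0)=2L_0$.

From the root, the path $P_0$ consists of an edge $e_0$, then subpaths
$S_Q,S_{Q-1},\ldots,S_1$, and a last edge $e_*$. For $1\le k\le Q$, an edge
$e_k$ joins the leaf $t_k$ to the upper end of $S_k$. The data are as follows.
\begin{itemize}
\item The subpath $S_k$ has one edge for each term $\gamma\min\{y,p\}$ of
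\eqref{eq-diff} with $\gamma>0$, the first term included. This edge has $l=1$,
$w=u=1+\gamma p$ and $c=1/\gamma$. Thus
$w-l_{B^-}=\gamma\min\{B^-,p\}$.
\item The edge $e_k$ has $l=w=w(P_0\setminus P_k)+\kappa_k-\Gamma'b_k$,
$u=w+b_k\xi(0)$ and $c=1/b_k$.
\item The edge $e_*$ has $c=1$ and a positive fixed weight $l=w=u$, so large
that every $w(e_k)$ is positive.
\item With $W:=w(P_0\setminus\{e_0\})$, the edge $e_0$ has $l=1$, $w=u=W+1$
and $c=1/W$. The target is $D:=W+1$.
\end{itemize}

\begin{lem}\label{lem-comb}
The comb has at most $(d/2+2)Q+3$ nodes. For $1\le B^-\le2L_0$, the pair
$(B^+,B^-)$ is attainable if and only if $B^+\ge\xi(B^-)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem-mono}(1), $\gamma_{k,j}>0$ for exactly $\prod_{i>j}H_i$
values of $k$. So position $j$ contributes
\[
|X_j|\prod_{i>j}H_i=\frac{2^{j-1}Q}{H_j}\le\frac Q2
\]
edges. The remaining edges are the $Q$ edges for the $\eta_k$, the $Q$ edges
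$e_k$, and $e_0,e_*$.

Let $y:=B^-\in[1,2L_0]$. Then $l_{B^-}(e_0)=1$, so $l_{B^-}(P_0)\le1+W=D$ and
$g_0\ge0$. Every root--leaf path contains $e_0$, whose weight is $D$. Hence
$g_k^{(1)}\ge0$. Finally, $P_0\setminus P_k$ consists of $S_k,\ldots,S_1$ and
$e_*$. Summing \eqref{eq-diff} gives
\begin{align*}
g_k^{(2)}&=w(e_k)+b_k\min\{B^+,\xi(0)\}-w(P_0\setminus P_k)+\Lambda_k(y)\\
&=b_k\bigl(\min\{B^+,\xi(0)\}-\psi_k(y)+\Gamma y-\Gamma'\bigr).
\end{align*}
These margins are all nonnegative exactly when $\min\{B^+,\xi(0)\}\ge\xi(y)$.
As $\xi(0)\ge\xi(y)$, the claim follows.
\end{proof}

\begin{thm}\label{thm-lower}
For every sufficiently large $n$ there is a comb with $n$ nodes, maximum
degree three and positive rational data on which the curve of \TWO{} has
$\Omega(n\zeta(n)/\sqrt{\log n})$ pieces. The same bound holds for \PAR{},
even if $l,u,c,D$ are fixed and only the weights of leaf edges depend on
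$\lambda$. In particular, for no constant $k$ can either curve always be
listed in $O(n\log^kn)$ time.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem-mono}(2) and~\ref{lem-comb}, the two-budget curve has at
least $2^{d-1}Q$ pieces.

For the parametric problem, give $e_k$ the weight $w(e_k)+\lambda b_k$ for
$1\le k\le Q$, where $\lambda\in[0,\xi(0)]$. This weight stays within the
bounds of $e_k$. At budget $B$, the margins $g_k^{(2)}$ are those above with
$B^+=\lambda+B$ and $B^-=B$. The other margins remain nonnegative for $B\ge1$.
So a budget $B\in[1,2L_0]$ is attainable exactly when $\lambda\ge\xi(B)-B$.
The function $\xi(B)-B$ is strictly decreasing and takes its values in
$[0,\xi(0)]$. Since attainability is monotone in $B$, we get
$B^*(\xi(B)-B)=B$ for $1<B\le2L_0$. Hence $B^*$ also has at least $2^{d-1}Q$
pieces.

It remains to choose the sizes. Let $d$ be the largest integer with
$(d/2+2)2^{d(d+1)/2}+3\le n$. Then $d=\sqrt{2\log n}-O(1)$. Let $H_1\ge2$ be
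the largest integer with $(d/2+2)Q+3\le n$. Then $Q=\Omega(n/d)$. Subdividing
$e_*$ brings the number of nodes to exactly $n$, and
$2^{d-1}Q=\Omega(n\zeta(n)/\sqrt{\log n})$.
\end{proof}

\subsection{The upper bound}\label{sec-upper}

We now show that no tree does much better. Consider a hinge tree, with its
leaves numbered in depth-first order.

\begin{defn}
At a point $z$, the \textbf{active branch} of $e$ is $h_e^1$ if
$h_e^1(z)\le h_e^2(z)$, and $h_e^2$ otherwise. The \textbf{winner} is the first
leaf whose path attains $G(z)$. The \textbf{label} of $z$ consists of the
winner and the active branches on its path.
\end{defn}

The branches in the label of $z$ sum to an affine function $A$ with $A\ge G$
everywhere and $A(z)=G(z)$. We call distinct points $z_1,z_2,\ldots$
\emph{convexly ordered} if they lie in this cyclic order on the boundary of a
convex polygon. Two disjoint sets of indices \emph{alternate} if there are
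$i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one set and $i_2,i_4$ in the other.

\begin{lem}\label{lem-alt}
Along a convexly ordered sequence, the index sets of two different labels do
not alternate. The active branch of an edge changes at most twice.
\end{lem}
\begin{proof}
The points with a given label form a convex set. Indeed, each prescribed
active branch confines $z$ to a convex set, on the intersection of which the
path sum of the winner is affine. The remaining conditions say that this
affine function is at most, or less than, each of the other path sums, and
these are concave.

For $i_1<i_2<i_3<i_4$, the segments $z_{i_1}z_{i_3}$ and $z_{i_2}z_{i_4}$
meet. So two disjoint convex sets cannot give alternating index sets. This
applies to two labels, and also to the two branches of an edge.
\end{proof}

The next lemma is the main step. When an edge changes its branch, many labels
may be duplicated. But these labels are nested, and most of the parts into
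which they break are much shorter.

\begin{lem}\label{lem-zone}
Let a hinge tree have $m\ge1$ edges, and let $d$ be a positive integer with
$2^{d(d+1)/2}>2m$. A convexly ordered sequence has at most $(2d+1)2^dm$
different labels. The label changes at most $2(2d+1)2^dm$ times along it.
\end{lem}
\begin{proof}
A sequence of $N$ symbols, no two of which alternate, consists of at most
$2N-1$ constant runs \cite{SA}. So the second claim follows from the first. To
prove the first, keep one point for each label and call these points
$z_1,\ldots,z_N$.

\textbf{A splitting process.} A \emph{cut} is a pair $(e,i)$ such that $e$ has
different active branches at $z_i$ and $z_{i+1}$. By Lemma~\ref{lem-alt} there
are at most $2m$ cuts. Partition $\{1,\ldots,N\}$ into at most $m$
\emph{groups} according to the winner. Process each edge after all edges below
it, and process its cuts one at a time. The cut $(e,i)$ acts on every group
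whose winner is below $e$ and which has elements both $\le i$ and $>i$. It
splits each such group into these two parts. At the end, all points of a group
have the same label. Hence there are $N$ groups.

\textbf{The groups split by one cut are nested.} Consider the moment when
$(e,i)$ is processed, and two groups with winners below $e$. If they have the
same winner, an earlier cut separated them, so one lies entirely to the left
of the other. Suppose their winners differ. All edges below $e$ have been
processed, so each group has a single label in the hinge tree hanging from the
lower end of $e$. These two labels differ, and Lemma~\ref{lem-alt} applies to
that tree. In both cases the groups do not alternate.

The \emph{span} of a group $C$ is the interval $[\min C,\max C]$. Let $C$ and
$C'$ both be split by $(e,i)$, with $\min C<\min C'$. If $C$ had an element in
the span of $C'$, the two groups would alternate. So the left part of $C$ lies
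to the left of this span, and the right part lies to its right. Thus the spans
of the split groups are nested, and \emph{the spans of all their parts are
pairwise disjoint}.

\textbf{A potential.} The \emph{size} $s(C)$ is the number of cuts $(e',i')$,
processed or not, with $\min C\le i'<\max C$. Put $s_1:=1$ and
$s_{r+1}:=2^{d+1-r}s_r$ for $1\le r\le d$. Then $s_{d+1}=2^{d(d+1)/2}>2m$. A
group has \emph{class} $0$ if its size is $0$, and class $r$ if
$s_r\le s(C)<s_{r+1}$. A group of class $r$ has potential $2^r$. The initial
total potential is at most $2^dm$, and the final one is at least $N$.

Fix a cut. Every group that it splits has class $r\ge1$, and both parts have
class at most $r$. If $q\in\{0,1,2\}$ of the parts have class $r$, the
potential grows by at most
\[
q2^r+(2-q)2^{r-1}-2^r=q2^{r-1}.
\]
Now fix $r$, and consider all parts of class $r$ that come from groups of
class $r$. Their spans are disjoint, and each has size at least $s_r$. They all
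lie in the span of the outermost split group of class $r$, whose size is less
than $s_{r+1}$. So there are at most $s_{r+1}/s_r=2^{d+1-r}$ of them. Class $r$
therefore adds at most $2^d$ to the potential, and the cut adds at most $d2^d$.
Summing over all cuts gives $N\le2^dm+2m\cdot d2^d$.
\end{proof}

\begin{thm}\label{thm-upper}
On every tree with $n\ge2$ nodes, the curves of \PAR{} and \TWO{} have
$O(n\zeta(n)\sqrt{\log n})$ pieces.
\end{thm}
\begin{proof}
Take the hinge tree of Lemma~\ref{lem-hinge}, with $m=2n+4$. The least $d$
allowed in Lemma~\ref{lem-zone} is $\sqrt{2\log n}+O(1)$. Put
$\mathcal K_\delta:=\{z:G(z)\ge-\delta\}$. We may assume that
$\mathcal K_0=\mathcal A\cap\mathcal R$ is nonempty. For $\delta>0$, the set
$\mathcal K_\delta$ is a convex polygon with interior, and $G=-\delta$ on its
boundary.

Choose a point in the relative interior of each side, and let $A$ be the
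function of its label. Then $A\ge-\delta$ on $\mathcal K_\delta$, with equality
at that point. Also $A\ge0$ on $\mathcal K_0$, so $A$ is not constant. Hence
$A\ge-\delta$ is the inequality that defines this side. By
Lemma~\ref{lem-zone},
\begin{equation}\label{eq-Kdelta}
\mathcal K_\delta=\{z:A(z)\ge-\delta\text{ for all }A\in\mathcal L\}
\end{equation}
for a set $\mathcal L$ of at most $(2d+1)2^dm$ label functions. There are
finitely many labels, so one set $\mathcal L$ serves for a sequence
$\delta\to0$. Then \eqref{eq-Kdelta} also holds for $\delta=0$, and the bound
follows.
\end{proof}

\subsection{Computing the whole curve}\label{sec-alg}

Assume that the instance is feasible, at $\lambda=\lambda_0$ in the parametric
case. Then $z^\circ:=(\bar B,\bar B)$ or $z^\circ:=(\lambda_0,\bar B)$,
respectively, is attainable. We walk once around the boundary of
$\mathcal K_\delta$ for an infinitesimal $\delta>0$. The walk starts at
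$z^\circ+(0,\delta)$. The only negative root--leaf sum there is the slack of
the top side of $\mathcal R$, which equals $-\delta$. So the starting point
lies inside a horizontal side of $\mathcal K_\delta$.

Build a balanced binary tree, the \emph{tournament}, on the leaves of the
hinge tree in depth-first order. Each of its nodes is an interval $J$ of
leaves. Let $T_J$ be the union of the paths between leaves of $J$, rooted at
their lowest common ancestor. The winner of $J$ is the winner in $T_J$. An
edge $e$ lies in $T_J$ exactly when $J$ contains a leaf below $e$ and a leaf
not below $e$. The leaves below $e$ form an interval, so this holds for at most
two nodes $J$ on each level. Hence
\begin{equation}\label{eq-sum}
\sum_J|E(T_J)|=O(m\log m).
\end{equation}

The \emph{state} at a point consists of all active branches and the winners of
all $J$. Let $A_t$ be the sum of the active branches on the path to a leaf
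$t$. We keep two kinds of linear inequalities, called \emph{certificates}.
\begin{itemize}
\item For each edge: its active branch is at most its other branch.
\item For each internal node $J$: $A_t\le A_{t'}$, where $t$ is the winner of
$J$ and $t'$ is the winner of the child of $J$ that does not contain $t$.
\end{itemize}
A certificate whose two sides differ by a constant cannot fail and is omitted.
The state stays the same as long as all certificates hold strictly. The
certificate of $J$ involves only edges of $T_J$. In Algorithm~\ref{alg},
$\varepsilon>0$ is infinitesimal even relative to $\delta$.

\begin{algorithm}[ht]
\caption{Tracing the curve}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The hinge tree of Lemma~\ref{lem-hinge} and the attainable point
$z^\circ$.
\ENSURE The polygon $\mathcal A\cap\mathcal R$.
\STATE Let $z:=z^\circ+(0,\delta)$, $\theta:=(-1,0)$ and
$\mathcal L:=\emptyset$. Compute the state and the certificates at
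$z+\varepsilon\theta$.
\LOOP
\STATE Let $t$ be the overall winner and add $A_t$ to $\mathcal L$. Let
$\theta$ point along the level line of $A_t$, with larger values on the left.
\STATE Move $z$ in direction $\theta$ until a certificate is about to fail. If
$z$ returns to its starting point on the way, leave the loop.
\STATE Remove all certificates violated at $z+\varepsilon\theta$. Mark each
node $J$ whose certificate was removed.
\STATE For each edge $e$ whose certificate was removed, switch its active
branch, insert its new certificate, and mark every $J$ with $e\in T_J$.
\STATE Process the marked nodes from the bottom up. Recompute the winner and
the certificate at $z+\varepsilon\theta$. If the winner changed, mark the
parent, if there is one.
\ENDLOOP
\RETURN $\{z:A(z)\ge0\text{ for all }A\in\mathcal L\}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm-alg}
Suppose that the instance is feasible, at $\lambda=\lambda_0$ in the
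parametric case. Then Algorithm~\ref{alg} solves \PAR{} or \TWO{} with
$O(n\zeta(n)\log^{3.5}n)$ arithmetic operations.
\end{thm}
\begin{proof}
\textbf{Correctness.} Consider the arrangement of the finitely many lines that
can bound a certificate. The state is constant on each open face, and $G$ is
affine on each closed face. Exclude the values of $-G$ at the vertices of the
arrangement, and on those of its edges where $G$ is constant. Only finitely
many values are excluded, so every small $\delta>0$ remains.

For such $\delta$, the boundary of $\mathcal K_\delta$ meets at most one line
at a time. As $G$ is not constant along that line near the meeting point, the
boundary crosses it. So in Lines 5--7, the point $z+\varepsilon\theta$ lies in
the face that the boundary enters next. These lines compute the state of that
face. Indeed, the children of an unmarked node keep their winners, and its
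certificate is the same inequality as before and still holds.

Thus the algorithm follows the whole boundary, and \eqref{eq-Kdelta} holds for
its set $\mathcal L$. Every point $z$ it computes is affine in $\delta$. So
each sign test takes constant time, and the run is the same for all small
$\delta$. Letting $\delta\to0$ shows that the output is $\mathcal K_0$.

\textbf{Running time.} The states visited belong to a convexly ordered
sequence. Each edge therefore switches at most twice, and Line 6 places
$O(m\log m)$ marks in total. Apply Lemma~\ref{lem-zone} to every $T_J$, with
the value $d$ from Theorem~\ref{thm-upper}. By \eqref{eq-sum}, the total number
of changes of winners is $O(d2^dm\log m)$. Each change marks at most one
parent. A node that is marked only in Line 5 changes its winner. Hence there
are $O(d2^dm\log m)$ marks and certificate updates. Every iteration but the
last makes at least one update.

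A switch adds one affine function to $A_t$ for an interval of leaves $t$. A
balanced tree supports this operation and returns any $A_t$ in $O(\log m)$
time. We store the certificates in the structure of Overmars and van Leeuwen
\cite{OvL}, which maintains an intersection of $O(m)$ half-planes in
$O(\log^2m)$ time per insertion or deletion. A binary search in it finds the
half-plane through which a ray leaves the intersection. This implements
Line 4. For Line 5, we delete that half-plane and repeat the query for as long
as the exit point is unchanged. The final intersection takes
$O(|\mathcal L|\log|\mathcal L|)$ time. The total is
$O(d2^dm\log^3m)=O(n\zeta(n)\log^{3.5}n)$.
\end{proof}

\section{The case of series-parallel networks}\label{sec-sp}

Merging the leaves of a tree into one sink gives a two-terminal
series-parallel network. The model \RIO{} extends to all such directed
networks, with $P_k$ ranging over the source--sink paths. The argument of
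Remark~\ref{rem-line} still shows that the source--sink distance under $u_B$
has linearly many pieces along any line. Theorem~\ref{thm-upper}, however,
fails by a polynomial factor.

Define functions of $z=(\lambda,B)$ by $U_0:=B-1+\lambda$,
$V_0:=B-1-\lambda$ and
\begin{equation}\label{eq-UV}
U_{k+1}:=U_k+\min\{0,\,2V_k-3\varepsilon_k\},\qquad
V_{k+1}:=V_k+\min\{0,\,2U_k-3\varepsilon_k\}.
\end{equation}
They are concave and piecewise affine, and their slope in $B$ is at least $1$.
A \emph{simple zero} of $(U_k,V_k)$ is a common zero near which both functions
are affine with linearly independent gradients.

\begin{lem}\label{lem-triple}
For suitable rational $\varepsilon_0,\varepsilon_1,\ldots>0$, the pair
$(U_k,V_k)$ has at least $3^k$ simple zeros in $(-1,1)\times(0,2)$.
\end{lem}
\begin{proof}
For $k=0$, take $(0,1)$. Given $3^k$ simple zeros, choose disjoint
neighborhoods of them inside the rectangle on which $(x,y):=(U_k,V_k)$ are
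affine coordinates. For small $\varepsilon=\varepsilon_k$, each neighborhood
contains the three points listed below. Near each point, \eqref{eq-UV} takes
the stated form.
\[
\begin{array}{c|cc}
(x,y)&U_{k+1}&V_{k+1}\\\hline
(0,3\varepsilon)&x&2x+y-3\varepsilon\\
(\varepsilon,\varepsilon)&x+2y-3\varepsilon&2x+y-3\varepsilon\\
(3\varepsilon,0)&x+2y-3\varepsilon&y
\end{array}
\]
All three are simple zeros of $(U_{k+1},V_{k+1})$.
\end{proof}

\begin{thm}\label{thm-sp}
For every $k\ge0$ there is a series-parallel network with $m=6\cdot2^k-3$
edges, positive data, fixed $l,u,c,D$ and weights affine in
$\lambda\in[-1,1]$, such that $B^*(\lambda)$ has at least
$3^k=\Omega(m^{\log3})$ breakpoints.
\end{thm}
\begin{proof}
Expand \eqref{eq-UV} without sharing subexpressions, and move the factors $2$
down to the affine terms. Then $U_k$ and $V_k$ are formulas in $\min$ and $+$
with $a_k$ terms each, where $a_0=1$ and $a_{k+1}=2a_k+2$. So
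$G:=\min\{U_k,V_k\}$ has $6\cdot2^k-4$ terms. Each term is a constant or has
the form $p+q\lambda+rB$ with $r>0$. Choose $\bar B\ge2$ such that
$G(\lambda,\bar B)\ge0$ on $[-1,1]$.

Replace terms by edges, sums by series composition, and minima by parallel
composition. A constant becomes an edge with $c=1$ and $l=w=u$ equal to that
constant. Any other term becomes an edge with $w=p+q\lambda$, $c=1/r$,
$l=p-|q|$ and $u=p+|q|+r\bar B$. For $0\le B\le\bar B$, the source--sink
distance under $u_B$ is $G(\lambda,B)$. Let $P_0$ be one further source--sink
edge with $c=1$ and $l=w=u=D=0$. Then $B\in[0,\bar B]$ is attainable exactly
when $U_k\ge0$ and $V_k\ge0$.

Near a simple zero, this set is a wedge with its apex at the zero. So each of
the $3^k$ points of Lemma~\ref{lem-triple} is a vertex of the epigraph of
$B^*$, and hence a breakpoint.

Finally, number the nodes by a topological order $\tau$. For a large constant
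$\Gamma$, add $\Gamma(\tau(v')-\tau(v))$ to $l,w,u$ on each edge $(v,v')$. All
source--sink paths gain the same amount, which we also add to $D$. The data
become positive, and $B^*$ is unchanged.
\end{proof}

\section{Conclusion}\label{sec-con}

One instance of \RIO{} can be solved in $O(n\log n)$ time \cite{Z26}, but no
bound $O(n\log^kn)$ holds for listing the optimal value under drifting weights
or the trade-off between two budgets. On trees, the worst-case size of both
curves is $n2^{\sqrt{2\log n}}$ up to a factor $O(\sqrt{\log n})$ in each
direction. For initially feasible instances, the number of arithmetic
operations needed to compute them has the same order up to a polylogarithmic
factor. On series-parallel networks, the parametric curve can have
$\Omega(m^{\log3})$ pieces.

Two gaps remain. On trees, our bounds on the number of pieces differ by a
factor $O(\log n)$. On series-parallel networks, we do not know whether
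$\log3$ is the right exponent.

\end{document}
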